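# Sharp Thresholds for KL Confidence Intervals under a Cost Budget with Outcome-Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the confidence interval (CI) $\{q: n\,d(\hat\mu_n,q)<\beta\}$ for the mean of a single-parameter exponential family, where $d$ is the Kullback-Leibler (KL) divergence and sampling ends when a cost budget runs out. The cost of a sample may depend arbitrarily on its outcome. The standard protection is an anytime-valid threshold $\beta$, which grows like $\log\log n$. We show that a budget never requires this growth, and we determine the threshold it does require. Let $1-\delta$ be the coverage and $\ell=\log(1/\delta)$. The smallest threshold valid for all families, costs and budgets is $\ell+\log\ell+O(1)$. For the Gaussian family it is $\ell+\frac12\log\ell-\log\log\ell-\frac12\log\pi+o(1)$. If the sample in progress when the budget runs out is completed and used, the Gaussian threshold falls to $\ell+\frac16\log\ell+O(1)$. None of these results places a moment or regularity condition on the costs. In each case the fixed-sample threshold $\log(2/\delta)$ is invalid for all small $\delta$.

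## 1 INTRODUCTION AND MAIN CONTRIBUTION

Simulation experiments are often limited by a budget of time or money, so the number of samples is random. Deep, Bassamboo and Juneja (2025) study CIs for the mean in this setting and prove that inverting a KL concentration inequality gives the smallest limiting width. With a fixed sample size, their policy $\pi_1$ uses the threshold $\log(2/\delta)$. With a budget, their policy $\hat\pi_1$ switches to an anytime-valid threshold containing the term $3\log(1+\log n)$. We ask: *what threshold does a cost budget actually require?*

When costs are independent of outcomes, as those authors assume, conditioning on the sample size shows that $\log(2/\delta)$ still works. In applications the two are usually dependent. For example, a simulated queue with long delays also takes long to simulate. The budget then stops the experiment at a time that depends on the data.

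We allow every joint law of outcome and cost. Write $\ell=\log(1/\delta)$. The smallest valid threshold is as follows.

1) **All exponential families:** it is $\ell+\log\ell+O(1)$, with no dependence on the sample size or the budget.

2) **Gaussian family, unfinished sample discarded:** it is $\ell+\frac12\log\ell-\log\log\ell-\frac12\log\pi+o(1)$. The worst costs multiply the error probability of the exact normal interval by $(1+o(1))\,\ell/\log\ell$.

3) **Gaussian family, unfinished sample completed:** it is $\ell+\frac16\log\ell+O(1)$. The error probability is now multiplied by a factor of order $\ell^{2/3}$.

### 1.1 A budget is weaker than optional stopping

An arbitrary stopping rule can wait through unboundedly many scales of $n$ for a large fluctuation. With i.i.d. positive costs, the sample size stays near a single unknown scale, which removes the iterated logarithm. The difficulty in obtaining the sharp order is that a miss is a large deviation, and conditioning on it can move this scale.

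### 1.2 The unfinished sample

Discarding the sample that exhausts the budget allows one step of look-ahead: a run of extreme outcomes can be ended by the first ordinary one, which is then thrown away. Completing that sample removes the look-ahead. The worst costs then make the accumulated cost imitate the KL statistic, and the exponent $2/3$ measures how well an additive cost can do so.

Our contributions are the following.

- We show that Chernoff's bound $e^{-\beta}$ holds under any budget up to a factor of order $1+\beta$, and that this order cannot be improved.
- For Gaussian outcomes, we find the worst-case error with its exact leading constant when the last sample is discarded, and up to constants when it is completed.
- We give an explicit threshold, free of $n$, that retains the optimal limiting width and avoids the loss that anytime-valid intervals incur at large budgets.

## 2 LITERATURE REVIEW

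The closest finite-sample guarantees for our setting are time-uniform. For a random sample size bounded by $n$, Garivier and Cappé (2011) bound the one-sided error by $e\lceil\beta\log n\rceil e^{-\beta}$. Kaufmann and Koolen (2021) and Howard et al. (2021) remove the horizon with thresholds of iterated-logarithm growth. For general stopping rules such growth is necessary; see Shin et al. (2019) for its effect on the sample mean. Theorem 1 shows that for budgets the factor $\log n$ can be replaced by an absolute constant, whereas the factor $\beta$ must stay. For bounded means, Ming et al. (2026a, 2026b) recently obtained intervals without a $\log n$ penalty at a fixed sample size.

The simulation literature treats budgets asymptotically, for a fixed joint law. Glynn and Whitt (1992) give central limit theorems, and Glynn and Juneja (2013) study large deviations. Glynn and Heidelberger (1990) show that discarding the unfinished sample gives a bias of smaller order than completing it. Theorems 2 and 3 show that the ranking is reversed for worst-case Gaussian coverage. We know of no earlier determination of the worst-case error over all costs.

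Our proofs use several classical ideas. Covering a curved boundary by likelihood-ratio tests goes back at least to Lorden (1973). We use the concentration inequality of Esseen (1968) and a level-set argument in the spirit of Halász (1977). Proposition 1 rests on a derivative identity of Margulis-Russo type (Russo, 1981).

Section 3 sets up the problem. Section 4 treats all exponential families, Section 5 the Gaussian family, and Section 6 the limiting width. Section 7 concludes. All proofs are in the supplementary material.

## 3 SETUP AND NOTATION

Let $\mathbf S$ be a canonical single-parameter exponential family of nondegenerate laws whose natural parameter space is open. Let $d(y,q)$ be the KL divergence between its members with means $y$ and $q$, extended by continuity when $y$ is an endpoint of the range of means. If $X$ has the law in $\mathbf S$ with mean $\mu$, then
$$d(y,\mu)=\sup_\theta\{\theta y-\log\mathbb E e^{\theta X}\}.$$

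An *environment* is a joint law of $(X,c)$ such that the law of $X$ belongs to $\mathbf S$ and $c\in(0,\infty)$. Nothing else is assumed. The pairs $(X_i,c_i)$ are i.i.d., and $\mathcal F_n$ is generated by the first $n$ of them. For a budget $C>0$, put
$$T_n=\sum_{i\le n}c_i,\qquad \tau=\max\{n\ge0:T_n\le C\},\qquad \tau^+=\tau+1 .$$
Thus $\tau$ samples are available if the unfinished one is discarded, and $\tau^+$ if it is completed.

Let $\hat\mu_n$ be the average of the first $n$ outcomes. The CI with threshold $\beta>0$ is $\{q:n\,d(\hat\mu_n,q)<\beta\}$, and it is the whole range of means when $n=0$. It misses $\mu$ exactly when $D_n\ge\beta$, where
$$D_n=n\,d(\hat\mu_n,\mu),\qquad D_0=0.$$

**Definition 1 (Worst-case error).** Let
$$\mathcal E(\beta)=\sup\mathbb P(D_\tau\ge\beta),\qquad \mathcal E^+(\beta)=\sup\mathbb P(D_{\tau^+}\ge\beta),$$
where the suprema run over all families, environments and budgets. Define $\mathcal E_{\rm G}$ and $\mathcal E_{\rm G}^+$ by restricting to Gaussian families with known variance. The smallest valid threshold is $\beta^*(\delta)=\inf\{\beta:\mathcal E(\beta)\le\delta\}$. Define $\beta^*_{\rm G}$ and $\beta^{*+}_{\rm G}$ in the same way.

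Throughout, $\ell=\log(1/\delta)$, and $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 4 MAIN RESULT FOR ALL EXPONENTIAL FAMILIES

Let $a=\mathbb E\min(1,c/C)$. Outside an event of probability $O(e^{-\beta})$, the sample size lies between about $e^{-\beta}/a$ and $\beta/a$. This range contains $O(\beta)$ scales, and a time-uniform bound on one scale costs $O(\beta e^{-\beta})$. That gives the explicit bound (b) below. Part (a) is the sharp form, in which all scales together cost no more than one.

**Theorem 1.** *There is an absolute constant $K$ such that the following hold for every $\beta>0$.*

*a) We have*
$$(1+\beta)e^{-\beta}\le\mathcal E(\beta)\le K(1+\beta)e^{-\beta},\qquad \mathcal E^+(\beta)\le K(1+\beta)e^{-\beta}.$$
*In particular, $\beta^*(\delta)=\ell+\log\ell+O(1)$ as $\delta\to0$.*

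*b) We have $\mathcal E(\beta)\le6(\beta+2)^2e^{-\beta}$.*

The lower bound comes from Gamma families with small known shape, and it matters at ordinary confidence levels. With $\delta=0.05$ and the fixed-sample threshold $\log(2/\delta)$, the error probability can exceed $0.117$. By (b), the threshold $9.8$ is valid at this level for every budget. The anytime-valid threshold of $\hat\pi_1$ is about $15$ at $n=1000$ and continues to grow.

**Remark 1.** Any nondegenerate law with an everywhere finite moment generating function generates a family as in Section 3. Hence Theorem 1 applies to every inequality obtained by bounding the Chernoff exponent of such a law from below. For example, for any outcome in $[0,1]$,
$$\mathbb P\big(\tau\ge1,\ 2\tau(\hat\mu_\tau-\mu)^2\ge\beta\big)\le K(1+\beta)e^{-\beta}.$$

## 5 SHARP THRESHOLDS FOR THE GAUSSIAN FAMILY

At a fixed sample size, the Gaussian error probability is
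$$p(\beta)=2\bar\Phi(\sqrt{2\beta})\sim \frac{e^{-\beta}}{\sqrt{\pi\beta}} .$$
We first locate the sample sizes at which dependent costs can do harm.

**Proposition 1.** *For Gaussian outcomes and $\eta\in\{\tau,\tau^+\}$, uniformly over environments and budgets,*
$$\mathbb P\big(D_\eta\ge\beta,\ \eta\ge\beta\log^2\beta\big)\le(2+o(1))e^{-\beta}\qquad(\beta\to\infty).$$

Thus Chernoff's bound survives asymptotically at large sample sizes. The price of a budget is paid at small ones.

### 5.1 Discarding the unfinished sample

Standardize the outcomes. A miss at sample size $n$ shifts their average by at least $\sqrt{2\beta/n}$. When $n$ is below $\beta/\log\beta$ by a fixed proportion, the shift is so large that every individual outcome is extreme. A cost that is small for extreme outcomes and large for ordinary ones therefore collects nearly the full error probability $p(\beta)$ at each such $n$. No other cost does asymptotically better.

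**Theorem 2.** *As $\beta\to\infty$,*
$$\mathcal E_{\rm G}(\beta)\sim\frac{\beta}{\log\beta}\,p(\beta).$$
*In particular, $\beta^*_{\rm G}(\delta)=\ell+\frac12\log\ell-\log\log\ell-\frac12\log\pi+o(1)$.*

### 5.2 Completing the unfinished sample

Now let the cost be $X^2-1$ for large $X$, and let the budget be $2\beta$. On a miss at a small sample size $n$, the accumulated cost equals $2D_n$ plus noise of order $\sqrt n$, and one sample costs about $2\beta/n$. The noise is smaller than one step when $n\lesssim\beta^{2/3}$. For these $n$, the budget has a constant chance of stopping the experiment at exactly the time of the miss. This mechanism is the worst possible up to a constant.

**Theorem 3.** *As $\beta\to\infty$,*
$$\mathcal E^+_{\rm G}(\beta)\asymp\beta^{2/3}p(\beta)\asymp\beta^{1/6}e^{-\beta}.$$
*In particular, $\beta^{*+}_{\rm G}(\delta)=\ell+\frac16\log\ell+O(1)$.*

The two upper bounds share one idea. To stop reliably on the boundary when the outcomes are shifted by $\theta$, the cost must be nearly proportional to the log-likelihood ratio $\theta X-\theta^2/2$ (Lemma 2). One cost cannot be nearly proportional to two of these ratios at once, unless the shifts almost coincide or are far apart (Lemma 3). We measure proportionality through characteristic functions, so lattice and heavy-tailed costs need no separate treatment.

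## 6 CONSEQUENCES FOR THE LIMITING WIDTH

Let $\beta_\delta$ be the positive root of $6(\beta+2)^2e^{-\beta}=\delta$. Let $\pi_2$ be the policy that reports the CI with threshold $\beta_\delta$ from the first $\tau$ samples.

**Corollary 1.** *The policy $\pi_2$ has coverage at least $1-\delta$ in every environment and for every budget. Fix an environment with mean cost $\bar c<\infty$ and outcome variance $\sigma^2$, and let $\delta\to0$ with budget $C_\delta$.*

*a) **Sufficient learning regime:** If $C_\delta/\ell\to k\in(0,\infty)$, the endpoints converge in probability to the two solutions of $d(\mu,q)=\bar c/k$.*

*b) **Complete learning regime:** If $C_\delta/\ell\to\infty$, the width divided by $\sigma\sqrt{8\bar c\,\ell/C_\delta}$ converges in probability to $1$.*

The limit in (a) is the one that Deep et al. (2025, Theorem 3) prove optimal for independent costs. In regime (b), the threshold of $\hat\pi_1$ is asymptotic to $\ell+3\log\log C_\delta$. Its interval is therefore asymptotically wider than that of $\pi_2$ by the factor $(1+3\ell^{-1}\log\log C_\delta)^{1/2}$, which is unbounded over this regime.

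## 7 CONCLUSION AND FUTURE DIRECTIONS

A cost budget with arbitrary dependence requires a correction of order $\log\log(1/\delta)$ to the KL threshold, and no correction that grows with the sample size. We found the sharp coefficient over all exponential families, and for the Gaussian family under both treatments of the unfinished sample.

We have not optimized $K$. Theorems 2 and 3 are asymptotic and should not be used as calibrations at conventional levels. Two questions remain open here: the exact order of $\mathcal E^+$ over all families, and the corresponding sharp thresholds for the nonparametric $KL_{\inf}$ intervals.

---

# Supplementary Material

**Conventions.** In the upper bounds we shift and rescale so that $\mu=0$ and $C=1$. By reflection it suffices to treat the one-sided events
$$A_n=\{D_n\ge\beta,\ \hat\mu_n>0\}.$$
Chernoff's bound gives $\mathbb P(A_n)\le e^{-\beta}$. Put
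$$\Lambda(\theta)=\log\mathbb Ee^{\theta X},\qquad f_\theta=e^{\theta X-\Lambda(\theta)},\qquad L_n(\theta)=n\big(\theta\hat\mu_n-\Lambda(\theta)\big),\qquad L_0=0.$$
Under $\mathbb P_\theta$, the pairs are i.i.d. with density $f_\theta$ relative to the environment. This leaves the conditional law of $c$ given $X$ unchanged, and $d\mathbb P_\theta/d\mathbb P=e^{L_n(\theta)}$ on $\mathcal F_n$. We write $\tilde c=\min(c,1)$.

## A Proofs of results in Section 4

For $\theta\ge0$ in the domain of $\Lambda$, let
$$\kappa(\theta)=d(\Lambda'(\theta),0)=\int_0^\theta s\Lambda''(s)\,ds=\mathbb E[f_\theta\log f_\theta-f_\theta+1],\tag{1}$$
and let $\bar\kappa=\sup\kappa$. Since the parameter space is open, $\hat\mu_n$ lies almost surely in the closure of the range of means. So $d(\hat\mu_n,0)\le\bar\kappa$ when $\hat\mu_n>0$.

Let $n_0$ be the smallest integer with $n_0\ge\beta$ and $n_0\bar\kappa>\beta$. If $n<n_0$ and $\mathbb P(A_n)>0$, then $n<\beta$ or $n\bar\kappa=\beta$. Hence
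$$\sum_{1\le n<n_0}\mathbb P(A_n)\le(1+\beta)e^{-\beta}.\tag{2}$$
For $n\ge n_0$, define $\theta_n>0$ by $\kappa(\theta_n)=\beta/n\le1$. The sequence $\theta_n$ decreases, and $A_n=\{\hat\mu_n\ge\Lambda'(\theta_n)\}$.

Call a finite set $W$ of integers $\ge n_0$, with largest element $w$, a *window* if
$$\beta\,(1-\theta_w/\theta_n)(1-n/w)\le1\quad\text{for all }n\in W.$$

**Lemma 1.** *a) If $W$ is a window and $B_n\in\mathcal F_n$, then*
$$\mathbb P\Big(\bigcup_{n\in W}(A_n\cap B_n)\Big)\le e^{1-\beta}\,\mathbb P_{\theta_w}\Big(\bigcup_{n\in W}B_n\Big).$$

*b) Let $n_0\le n'\le n$, and put $U=\log(n/n')$ and $V=\log(\theta_{n'}/\theta_n)$. The integers in $[n',n]$ can be partitioned into at most $1+\min(\beta U,\,2\sqrt{\beta UV})$ windows.*

**Proof.** On $A_n$, with $n\in W$,
$$L_n(\theta_w)\ge n\big(\theta_w\Lambda'(\theta_n)-\Lambda(\theta_w)\big)=\beta-n\int_{\theta_w}^{\theta_n}(s-\theta_w)\Lambda''(s)\,ds .$$
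Since $s-\theta_w\le(1-\theta_w/\theta_n)s$, the integral is at most $(1-\theta_w/\theta_n)(\beta/n-\beta/w)$. So $L_n(\theta_w)\ge\beta-1$. Decomposing by the first $n\in W$ at which $A_n\cap B_n$ occurs and changing measure proves (a).

For (b), use $1-y\le\log(1/y)$. Cutting the logarithm of the sample size into intervals of length $1/\beta$ gives the first bound. For the second, assume $n'<n$ and let $r=\lceil\sqrt{\beta UV}\rceil$. Cut the ranges of $\log j$ and of $\log\theta_j$, for $j\in[n',n]$, into $r$ equal parts each. The common refinement has at most $2r-1$ pieces. Each is a window because $\beta UV/r^2\le1$. $\Box$

**Proof of the upper bounds in Theorem 1(a).** We may assume $\beta\ge3$, and by (2) we need only consider $n\ge n_0$. Define
$$\lambda_n=\mathbb E[\tilde c\,\min(1,f_{\theta_n})]>0.$$
For $0<t\le1$, convexity of $\Lambda$ gives $f_{t\theta}\ge f_\theta^t$, and so $\min(1,f_{t\theta})\ge\min(1,f_\theta)$. Therefore $\lambda_n$ is nondecreasing.

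Let $m$ be the largest integer $\ge n_0$ with $m\lambda_m\le1$. If there is none, put $m=n_0-1$; then only Step 1 is needed.

*Step 1: $n>m$.* Both $\{\tau=n\}$ and $\{\tau^+=n\}$ are contained in $B_n=\{T_{n-1}\le1\}$. For $j\ge0$, partition the integers in $[2^j(m+1),2^{j+1}(m+1)]$ into at most $1+\beta$ windows. For each of them,
$$\mathbb E_{\theta_w}e^{-c}\le1-\tfrac12\mathbb E_{\theta_w}\tilde c\le1-\tfrac12\lambda_w\le e^{-1/(2m+2)} .$$
Markov's inequality gives
$$\mathbb P_{\theta_w}\Big(\bigcup_{n\in W} B_n\Big)\le\mathbb P_{\theta_w}\big(T_{2^j(m+1)-1}\le1\big)\le e^{2-2^{j-1}}.$$
By Lemma 1(a), the sample sizes $n>m$ contribute $\lesssim\beta e^{-\beta}$.

*Step 2: two reductions for $n\le m$.* We have $y\log y-y+1\ge1/7$ for $y\le1/2$. So (1) gives
$$\mathbb E\tilde c\le2\lambda_m+\mathbb P(f_{\theta_m}<1/2)\le\frac2m+\frac{7\beta}m\le\frac{9\beta}m .$$
Both $\{\tau=n\}$ and $\{\tau^+=n\}$ are contained in $\{c_{n+1}>1/2\}\cup\{T_n>1/2\}$. By independence and Markov's inequality,
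$$\sum_{n\le m}\mathbb P(A_n,\ c_{n+1}>1/2)\le18\beta e^{-\beta},\qquad \mathbb P\big(T_{\lfloor me^{-\beta}\rfloor}>1/2\big)\le18\beta e^{-\beta}.$$
Define the *depth* $h(n)=\log(m/n)$. It remains to bound the probability of the union of the events $A_n\cap\{T_n>1/2\}$ over $n\ge n_0$ with $0\le h(n)\le\beta$. Call such an $n$ *heavy* if
$$n\,\mathbb P_{\theta_n}(H_n)>1/\beta,\qquad\text{where } H_n=\{\log f_{\theta_n}>2+h(n)/2\},$$
and *light* otherwise.

*Step 3: light integers.* Let $w$ be light and $h=h(w)$. Outside $H_w$ we have $f_{\theta_w}\le e^{2+h/2}\min(1,f_{\theta_w})$. Also $w\lambda_w\le w/m=e^{-h}$. A union bound for samples in $H_w$, and Markov's inequality for the others, give
$$\mathbb P_{\theta_w}(T_w>1/2)\le\frac1\beta+2e^{2+h/2}w\lambda_w\le\frac1\beta+2e^{2-h/2}.$$
The light integers with depth in $[i/\beta,(i+1)/\beta)$, if there are any, form a window. By Lemma 1(a), all light integers together contribute at most
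$$e^{1-\beta}\sum_{0\le i\le\beta^2}\Big(\frac1\beta+2e^{2-i/(2\beta)}\Big)\lesssim\beta e^{-\beta}.$$

*Step 4: heavy integers.* We show that $O(\beta)$ windows cover them all. Let $n$ be heavy, let $n_0\le n'\le n$, and put $t=\theta_{n'}/\theta_n\ge1$. We have
$$\theta_n\Lambda'(\theta_{n'})-\Lambda(\theta_n)\le\kappa(\theta_{n'})\le1.$$
So on $H_n$, by convexity of $\Lambda$,
$$\log\frac{f_{\theta_{n'}}}{f_{\theta_n}}\ge(t-1)\theta_n\big(X-\Lambda'(\theta_{n'})\big)\ge(t-1)(\log f_{\theta_n}-1)\ge(t-1)\Big(1+\frac{h(n)}2\Big).$$
In particular $\log f_{\theta_{n'}}\ge2$ on $H_n$. The last integrand in (1) is nonnegative, and it is at least $f_\theta$ where $\log f_\theta\ge2$. Hence
$$\frac\beta{n'}\ge\mathbb E[f_{\theta_{n'}};H_n]\ge\frac{e^{(t-1)(1+h(n)/2)}}{\beta n},$$
which gives
$$t\le1+\frac{2\log\beta+h(n')-h(n)}{1+h(n)/2}.\tag{3}$$

Split the depths into the layer $[0,\log\beta]$ and the layers $(s,2s]$, where $s=2^i\log\beta<\beta$ and $i\ge0$. In each layer, apply (3) with $n$ and $n'$ its largest and smallest heavy integers. In the notation of Lemma 1(b):

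- the first layer has $U\le\log\beta$ and $V\le\log(1+3\log\beta)$;
- the layer $(s,2s]$ has $U\le s$ and $V\le\log7$.

The total number of windows is therefore
$$\lesssim\sqrt{\beta\log\beta\,\log(1+3\log\beta)}+\sum_s\sqrt{\beta s}\lesssim\beta .$$
Each contributes at most $e^{1-\beta}$. This completes the proof for both $\tau$ and $\tau^+$. $\Box$

**Proof of the lower bound in Theorem 1(a).** Let $X$ be Gamma with shape $\alpha$ and scale $1$. Then $\mu=\alpha$ and $d(y,\alpha)=y-\alpha-\alpha\log(y/\alpha)$.

Put $Y_i=-\alpha\log X_i$. For $y>0$, integrating the Gamma density gives $\mathbb P(Y_i>y)\to e^{-y}$ as $\alpha\to0$. Since $\hat\mu_n\le\max_{i\le n}X_i$,
$$d(\hat\mu_n,\alpha)\ge\min_{i\le n}Y_i-\alpha+\alpha\log\alpha .$$

Fix $t>0$ and an integer $J$. Take $C=1$, with $c=2$ if $Y\le t$ and $c=1/J$ otherwise. For $n\le J$, we have $\tau=n$ whenever $Y_1,\dots,Y_n>t\ge Y_{n+1}$. Letting $\alpha\to0$ gives
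$$\mathcal E(\beta)\ge(1-e^{-t})\sum_{n=1}^{J}e^{-\max(\beta,nt)}.$$
As $J\to\infty$ and then $t\to0$, the right side tends to $\int_0^\infty e^{-\max(\beta,s)}ds=(1+\beta)e^{-\beta}$. The expansion of $\beta^*$ follows by inverting the two bounds. $\Box$

**Proof of Theorem 1(b).** Let $a=\mathbb E\tilde c$. Markov's inequality gives
$$\mathbb P(\tau+1\le n)\le na,\qquad \mathbb P(\tau\ge n)\le e^{1-na/2}.$$
Put $n_-=e^{-\beta}/(2a)$ and $n_+=2(\beta+1)/a$. Then the events $\{1\le\tau\le n_-\}$ and $\{\tau\ge n_+\}$ each have probability at most $e^{-\beta}$. Moreover,
$$\log(n_+/n_-)=\beta+\log(4\beta+4)\le1.1\beta+3.$$
Applying (2) and Lemma 1 to both tails,
$$e^\beta\,\mathcal E(\beta)\le2+2(1+\beta)+2e(1+1.1\beta^2+3\beta)\le6(\beta+2)^2.\qquad\Box$$

## B Proofs of results in Section 5

From now on $X$ is standard normal, so it has mean $\theta$ under $\mathbb P_\theta$. Put $z=\sqrt{2\beta}$ and $\theta_n=z/\sqrt n$. Then
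$$A_n=\{\hat\mu_n\ge\theta_n\},\qquad \mathbb P(A_n)=\bar\Phi(z)\asymp e^{-\beta}/z.$$
We take $\beta$ large and write $n_2=\beta\log^2\beta$.

### B.1 Large sample sizes

**Proof of Proposition 1.** For integers $n\ge n_2-1$, put
$$R_n=4\sqrt{\log n},\qquad q_n=\mathbb P_{\theta_n}(\tau=n),\qquad g_n=\mathbb P_{\theta_n}(T_n\le1).$$
Let $\varepsilon=\sup_n\theta_nR_n$, which tends to $0$ as $\beta\to\infty$.

Suppose that under $\mathbb P'$ the first $n+1$ pairs are independent with tilts $\vartheta_1,\dots,\vartheta_{n+1}$, and that $s^2=\sum_i(\vartheta_i-\theta_n)^2\le\theta_n^2$. Under $\mathbb P'$, the log-likelihood ratio against $\mathbb P_{\theta_n}$ is normal with mean $s^2/2$ and variance $s^2$. It exceeds $2\varepsilon$ with probability at most $\bar\Phi(R_n)\le n^{-8}$. Hence
$$\mathbb P'(\tau=n)\le e^{2\varepsilon}q_n+n^{-8}.\tag{4}$$
This applies to the tilts $(\theta_n,\dots,\theta_n,0)$. It also applies to $\mathbb P_\theta$ for $\theta\in[\theta_{n+1},\theta_n]$, because $(n+1)(\theta_n-\theta_{n+1})\le\theta_n$.

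On $A_n$ we have $L_n(\theta_n)\ge\beta$. A change of measure and (4) therefore give
$$\max\big\{\mathbb P(A_n,\tau=n),\ \mathbb P(A_{n+1},\tau^+=n+1)\big\}\le e^{-\beta}\big(e^{2\varepsilon}q_n+n^{-8}\big).$$
It suffices to prove that $\sum_nq_n\le1+o(1)$.

By symmetry of the pairs, and because $\mathbb E_\theta[X_{n+1}-\theta;\,T_n\le1]=0$,
$$\frac{d}{d\theta}\mathbb P_\theta(T_{n+1}\le1)=(n+1)\mathbb E_\theta[X_{n+1}-\theta;\,T_{n+1}\le1]=-(n+1)\mathbb E_\theta[X_{n+1}-\theta;\,\tau=n].$$
The last expectation is at most $R_n\mathbb P_\theta(\tau=n)+\varphi(R_n)$. Also $\mathbb P_{\theta_n}(T_{n+1}\le1)=g_n-q_n$. Integrating over $[\theta_{n+1},\theta_n]$ and using (4),
$$g_{n+1}\le g_n-q_n+\varepsilon e^{2\varepsilon}q_n+2\varepsilon n^{-8}.$$
Summing over $n$ gives $(1-\varepsilon e^{2\varepsilon})\sum_nq_n\le1+o(1)$. $\Box$

### B.2 Intermediate sample sizes

Write $\|\cdot\|_\theta$ for the $L^2(\mathbb P_\theta)$ norm. For $\theta,b>0$, define
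$$r_\theta(v)=\inf_{\alpha\in\mathbb R}\big\|e^{\mathrm ivc}-e^{\mathrm i\alpha(X-\theta/2)}\big\|_\theta,\qquad M_\theta(b)=\sup_{|v|\le1/b}r_\theta(v).$$
The number $M_\theta(b)$ measures how far the cost is, at resolution $b$, from being proportional to the log-likelihood ratio. We use the convention $1/0=\infty$.

**Lemma 2.** *Let $N\ge1$ and $0<\theta\le N^{1/4}$. Let $\mathcal N$ be an independent Poisson variable with mean $N$. For intervals $I$ and $J$ of lengths $1$ and $b$,*
$$\mathbb P_\theta\big(L_{\mathcal N}(\theta)\in I,\ T_{\mathcal N}\in J\big)\lesssim\frac1{\theta(1+\theta)\sqrt N}\,\min\Big(1,\frac1{\sqrt N\,M_\theta(b)}\Big).$$

**Proof.** Let $\Delta(u,v)=\|e^{\mathrm i(u\theta(X-\theta/2)+vc)}-1\|_\theta$. This function is continuous, even and subadditive on $\mathbb R^2$. Hence $r_\theta(v)=\inf_u\Delta(u,v)$ is even and subadditive. It is continuous because $r_\theta(v)\le\Delta(0,v)\to0$ as $v\to0$.

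Esseen's inequality states that a random vector with characteristic function $\phi$ lies in $I\times J$ with probability
$$\lesssim b\int_{-1/b}^{1/b}\int_{-1}^1|\phi(u,v)|\,du\,dv .$$
It follows by majorizing each indicator with a Fejér kernel. Here $|\phi|=e^{-N\Delta^2/2}$.

Given $v$, let $u_0$ minimize $\Delta(\cdot,v)$ on $[-1,1]$. For $|u|\le1$, subadditivity gives $\Delta(u-u_0,0)\le2\Delta(u,v)$. Also $r_\theta(v)\le\Delta(u,v)$. So the probability is
$$\lesssim\Big(\int_{-2}^2e^{-N\Delta(u,0)^2/16}du\Big)\Big(b\int_{-1/b}^{1/b}e^{-Nr_\theta(v)^2/4}dv\Big).\tag{5}$$

*The first factor.* We have
$$\tfrac12\Delta(u,0)^2=1-e^{-u^2\theta^2/2}\cos(u\theta^2/2).$$
This is always $\gtrsim\min(1,u^2\theta^2)$, and it is $\gtrsim u^2\theta^4$ when $|u|\le\theta^{-2}$. If $\theta\le1$, the first factor is therefore $\lesssim1/(\theta\sqrt N)$.

If $\theta>1$, the range $|u|\le\theta^{-2}$ contributes $\lesssim1/(\theta^2\sqrt N)$. On the remaining range, $N\Delta^2\gtrsim N/\theta^2\ge\sqrt N$, so its contribution is $\lesssim1/N\le1/(\theta^2\sqrt N)$.

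*The second factor.* It is at most $2$. Suppose $M=M_\theta(b)>0$, and let
$$V_\varepsilon=\{|v|\le1/b:\ r_\theta(v)\le\varepsilon\}.$$
By continuity, for each integer $0\le j\le M/(3\varepsilon)$ there is $|v_j|\le1/b$ with $r_\theta(v_j)=3j\varepsilon$. On $v_j+V_\varepsilon$, the function $r_\theta$ is within $\varepsilon$ of $3j\varepsilon$. These translates are thus disjoint subsets of $[-2/b,2/b]$, and so $|V_\varepsilon|\le12\varepsilon/(bM)$. The second factor in (5) equals
$$b\int_0^\infty|V_\varepsilon|\,\frac{N\varepsilon}2e^{-N\varepsilon^2/4}d\varepsilon\lesssim\frac1{\sqrt N\,M}.\qquad\Box$$

**Lemma 3.** *Let $j\ge0$ be an integer and $b>0$. For $\theta,\theta'\in(j,j+1]$,*
$$M_\theta(b)+M_{\theta'}(b)\gtrsim\frac{|\theta-\theta'|}{(j+1)^2}\sqrt{\mathbb P_\theta(c\ge b)}.\tag{6}$$
*Consequently, with $s_j(b)=\inf_{\theta\in(j,j+1]}\mathbb P_\theta(c\ge b)$,*
$$\int_j^{j+1}M_\theta(b)^{-5/6}\,d\theta\lesssim(j+1)^{5/3}s_j(b)^{-5/12}.\tag{7}$$

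**Proof.** Let $s=\mathbb P_\theta(c\ge b)$ and take any $\varepsilon>M_\theta(b)+M_{\theta'}(b)$. The right side of (6) is at most $1$, so we may assume that $\varepsilon$ is below a small absolute constant, and in particular that $\varepsilon\le1/4$.

The average of $\|e^{\mathrm ivc}-1\|_\theta^2$ over $|v|\le1/b$ is
$$2\,\mathbb E_\theta\Big[1-\frac{\sin(c/b)}{c/b}\Big]\ge2(1-\sin1)s\ge \frac s4 .$$
So some $|v|\le1/b$ satisfies $\|e^{\mathrm ivc}-1\|_\theta=\sqrt s/2$. Choose $\alpha,\alpha'$ with
$$\big\|e^{\mathrm ivc}-e^{\mathrm i\alpha(X-\theta/2)}\big\|_\theta\le\varepsilon,\qquad\big\|e^{\mathrm ivc}-e^{\mathrm i\alpha'(X-\theta'/2)}\big\|_{\theta'}\le\varepsilon.\tag{8}$$
The norm $\|e^{\mathrm i\alpha(X-\theta/2)}-1\|_\theta$ is within $\varepsilon$ of $\sqrt s/2$, so it is at most $3/4$. Its square lies between $2(1-e^{-\alpha^2/2})$ and $\alpha^2(1+\theta^2/4)$. Therefore
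$$|\alpha|\le1,\qquad \sqrt s/2\le\varepsilon+2(j+1)|\alpha|.\tag{9}$$

Under both tilts, $X$ has density at least $\varphi(1)$ on $[j,j+1]$, and the conditional law of $c$ is the same. We can therefore eliminate $e^{\mathrm ivc}$ from (8) by the triangle inequality:
$$\int_0^1\big|e^{\mathrm i(\gamma y+\gamma_0)}-1\big|^2dy\lesssim\varepsilon^2,$$
where
$$\gamma=\alpha-\alpha',\qquad\gamma_0=\frac{\alpha(\theta'-\theta)}2+\gamma\Big(j-\frac{\theta'}2\Big).$$
The integral is at least $2\big(1-\big|\frac{\sin(\gamma/2)}{\gamma/2}\big|\big)\gtrsim\min(1,\gamma^2)$. Hence $|\gamma|\lesssim\varepsilon$, and then $|e^{\mathrm i\gamma_0}-1|\lesssim\varepsilon$. It follows that
$$\big|e^{\mathrm i\alpha(\theta'-\theta)/2}-1\big|\lesssim(j+1)\varepsilon.$$
Since $|\alpha(\theta'-\theta)|\le1$, this gives $|\alpha||\theta-\theta'|\lesssim(j+1)\varepsilon$. Together with (9), it proves (6).

For (7), assume $s_j(b)>0$ and put $A=(j+1)^2/\sqrt{s_j(b)}$. By (6), the set $\{\theta\in(j,j+1]:M_\theta(b)\le\varepsilon\}$ has diameter $\lesssim A\varepsilon$. The integral in (7) is thus
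$$\lesssim\int_0^\infty\min(1,Ay^{-6/5})\,dy=6A^{5/6}.\qquad\Box$$

**Lemma 4.** *For real $N$, put $\theta(N)=z/\sqrt N$ and*
$$G_N(b)=\min\Big(1,\frac1{\sqrt N\,M_{\theta(N)}(b)}\Big).$$
*If $z^{4/3}\le n_1\le n_2$, then*
$$\sum_{n_1\le n\le n_2}\mathbb P(A_n,\tau=n)\lesssim\bar\Phi(z)\int_{n_1}^{2n_2}\mathbb E\,G_N(c)\,dN,\tag{10}$$
$$\sum_{n_1\le n\le n_2}\mathbb P(A_n,\tau^+=n)\lesssim\bar\Phi(z)\int_{n_1}^{2n_2}\mathbb E_{\theta(N)}G_N(c)\,dN.\tag{11}$$

**Proof.** Let $w_n=\min(\sqrt n,n/z)$, let $N\in[n,n+w_n]$, and write $\theta=\theta(N)$. Then $0\le z-\theta\sqrt n\le1/2$. So on $A_n$,
$$L_n(\theta)\ge\beta-\tfrac12(z-\theta\sqrt n)^2\ge\beta-1.$$
Put $\psi(y)=e^{-y}\mathbf 1\{y\ge\beta-1\}$. Conditioning on $c_{n+1}=b$ and tilting the first $n$ pairs gives
$$\mathbb P(A_n,\tau=n)\le\int\mathbb E_\theta\big[\psi(L_n(\theta));\,1-b<T_n\le1\big]\,\mathbb P(c\in db).\tag{12}$$

Let $\mathcal N$ be Poisson with mean $N$. By Stirling's formula, both $\mathbb P(\mathcal N=n)$ and $\mathbb P(\mathcal N=n-1)$ are $\gtrsim N^{-1/2}$. Also $\sqrt N/w_n\lesssim1+\theta$. Average (12) over $N\in[n,n+w_n]$ and sum over $n$. The left side of (10) is then
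$$\lesssim\int_{n_1}^{2n_2}(1+\theta)\int\mathbb E_\theta\big[\psi(L_{\mathcal N}(\theta));\,1-b<T_{\mathcal N}\le1\big]\,\mathbb P(c\in db)\,dN.$$

The condition $N\ge z^{4/3}$ is equivalent to $\theta\le N^{1/4}$, so Lemma 2 applies. Split $[\beta-1,\infty)$ into unit intervals and use $\theta\sqrt N=z$. The inner expectation is
$$\lesssim \frac{e^{-\beta}}{z(1+\theta)}\,G_N(b),$$
which proves (10).

For (11), tilt all $n$ pairs and then condition on the last one, which now has law $\mathbb P_\theta$. If its cost is $b$, the event $\{\tau^+=n\}$ becomes $\{1-b<T_{n-1}\le1\}$, and its outcome only translates the argument of $\psi$. Lemma 2 is uniform in the position of $I$. So the same argument applies with $\mathbb P(\mathcal N=n-1)$ in place of $\mathbb P(\mathcal N=n)$. $\Box$

In both applications we substitute $N=z^2/\theta^2$ and use $\min(1,y)\le y^{5/6}$. This gives
$$G_N(b)\,|dN|\le2z^{7/6}\,\theta^{-13/6}M_\theta(b)^{-5/6}\,|d\theta|,\qquad \frac1{\log\beta}\le\theta\le\frac z{\sqrt{n_1}}.\tag{13}$$
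We also use the following elementary fact. If $b$ is drawn from any law $Q$ on the line, then
$$\Pr\big(Q([b,\infty))\le y\big)\le y\qquad(0\le y\le1).\tag{14}$$

### B.3 Proof of Theorem 2

*Upper bound.* Fix $\epsilon\in(0,1)$ and let $n_1=(1+\epsilon)\beta/\log\beta$. Sample sizes below $n_1$ contribute at most $n_1\bar\Phi(z)$. By Proposition 1, those above $n_2$ contribute $\lesssim z\bar\Phi(z)$. It remains to show that the integral in (10) is $o(\beta/\log\beta)$, uniformly over environments.

By (14), the values $b$ with $\mathbb P(c\ge b)\le\log^{-4}\beta$ contribute at most $2n_2\log^{-4}\beta=2\beta/\log^2\beta$ to that integral.

For any other $b$, Hölder's inequality with exponent $\rho=1+\epsilon/2$ gives
$$\mathbb P_\theta(c\ge b)\ge\mathbb P(c\ge b)^{\rho/(\rho-1)}e^{-\rho\theta^2/2}\ge(\log\beta)^{-4\rho/(\rho-1)}e^{-\rho\theta^2/2}.$$
For $\theta\le1+z/\sqrt{n_1}$ we have $\theta^2/2\le(1+o(1))(\log\beta)/(1+\epsilon)$. Since $\rho<1+\epsilon$, there is $a>0$, depending only on $\epsilon$, such that
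$$s_j(b)\ge\beta^{-1+a}\quad\text{for all }j\le z/\sqrt{n_1}\text{ and all large }\beta.$$
There are $O(\sqrt{\log\beta})$ such $j$. By (13) and (7),
$$\int_{n_1}^{2n_2}G_N(b)\,dN\lesssim\beta^{7/12}\,\beta^{5(1-a)/12}(\log\beta)^{O(1)}=o(\beta/\log\beta).$$
Adding the other tail and letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* Fix $R>0$ and $\epsilon\in(0,1)$. Take $C=1$, with $c=2$ if $|X|\le R$ and $c=1/\beta$ otherwise. Let $1\le n\le(1-\epsilon)\beta/\log\beta$, so that $\theta_n^2\ge2(\log\beta)/(1-\epsilon)$.

The residuals $X_i-\hat\mu_n$ are independent of $\hat\mu_n$, and each is centered normal with variance at most $1$. Hence, uniformly in these $n$,
$$\mathbb P\big(\min_{i\le n}X_i\le R\ \big|\ A_n\big)\le n\bar\Phi(\theta_n-R)\to0.$$
If $\min_{i\le n}X_i>R$ and $|X_{n+1}|\le R$, then $\tau=n$. Summing over $n$ and over both tails,
$$\mathcal E_{\rm G}(\beta)\ge(1-o(1))(1-\epsilon)\,\mathbb P(|X|\le R)\,\frac\beta{\log\beta}\,p(\beta).$$
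Let $\beta\to\infty$, then $R\to\infty$ and $\epsilon\to0$. The expansion of $\beta_{\rm G}^*$ follows by inversion. $\Box$

### B.4 Proof of Theorem 3

*Upper bound.* Let $n_1=z^{4/3}$. Sample sizes below $n_1$ contribute at most $z^{4/3}\bar\Phi(z)$. By Proposition 1, those above $n_2$ contribute $\lesssim z\bar\Phi(z)$. We bound the integral in (11).

For an integer $j\ge0$, let $Q_j$ be the average of the laws of one pair under $\mathbb P_j$ and $\mathbb P_{j+1}$. For $\theta\in(j,j+1]$,
$$\varphi(x-\theta)\le e^{1/8}\max\{\varphi(x-j),\varphi(x-j-1)\},$$
so the law of one pair under $\mathbb P_\theta$ is at most $3Q_j$. In the other direction, the Cauchy-Schwarz inequality gives $Q_j(c\ge b)^2\le e\,s_j(b)$. By (7) and (14),
$$\int_j^{j+1}\mathbb E_\theta\big[M_\theta(c)^{-5/6}\big]\,d\theta\lesssim(j+1)^{5/3}\int Q_j(c\ge b)^{-5/6}\,Q_j(c\in db)\lesssim(j+1)^{5/3}.$$
Here $z/\sqrt{n_1}=z^{1/3}$. By (13), the integral in (11) is therefore
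$$\lesssim z^{7/6}\Big((\log\beta)^{13/6}+\sum_{1\le j\le z^{1/3}}j^{-1/2}\Big)\lesssim z^{4/3}.$$
Thus $\mathcal E_{\rm G}^+(\beta)\lesssim z^{4/3}\bar\Phi(z)\asymp\beta^{2/3}p(\beta)$.

*Lower bound.* Take $c=\max(X^2-1,1)$ and $C=z^2$. For $z^{4/3}/2\le n\le z^{4/3}$, put
$$Z=\sqrt n\,\hat\mu_n,\qquad V=\sum_{i\le n}(X_i-\hat\mu_n)^2.$$
Consider the event on which
$$z\le Z\le\sqrt{z^2+2},\qquad 0<V-n\le\frac{\sqrt n}5,\qquad \min_{i\le n}(X_i-\hat\mu_n)\ge-\frac{z^{1/3}}2 .$$

The first condition has probability at least $(1-e^{-1})\bar\Phi(z)$, and it is independent of the other two. The second has probability bounded away from zero, by the central limit theorem for $V\sim\chi^2_{n-1}$. The third fails with probability at most $z^{4/3}\bar\Phi(z^{1/3}/2)\to0$. So the event has probability $\gtrsim\bar\Phi(z)$.

On this event $\hat\mu_n\ge z^{1/3}$, so $X_i\ge z^{1/3}/2$ and $c_i=X_i^2-1$ for all $i\le n$. Thus $T_n=Z^2+V-n$. For large $z$,
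$$0<T_n-C\le2+\frac{z^{2/3}}5\le\frac{z^{2/3}}4-1\le c_n .$$
Hence $\tau^+=n$ and $D_n=Z^2/2\ge\beta$. Summing over $n$ gives $\mathcal E^+_{\rm G}(\beta)\gtrsim z^{4/3}\bar\Phi(z)$. The expansion of $\beta^{*+}_{\rm G}$ follows by inversion. $\Box$

## C Proofs of results in Section 6

**Proof of Corollary 1.** Coverage is Theorem 1(b). As $C_\delta\to\infty$, the strong law gives $\tau/C_\delta\to1/\bar c$ and $\hat\mu_\tau\to\mu$ almost surely. Neither limit requires independence of costs and outcomes.

For small $\delta$, the endpoints are the two solutions of $d(\hat\mu_\tau,q)=\beta_\delta/\tau$, and $\beta_\delta\sim\ell$. In case (a), the right side tends to $\bar c/k$. The claim follows because $d$ is jointly continuous and $d(\mu,\cdot)$ is strictly monotone on each side of $\mu$.

In case (b), the right side is asymptotic to $\bar c\,\ell/C_\delta\to0$, so both endpoints tend to $\mu$. The claim follows from the expansion $d(y,q)=(1+o(1))(y-q)^2/(2\sigma^2)$ as $y,q\to\mu$. $\Box$
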